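\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Thresholds for Lognormal Moments and Multiple Planting\\ in the Symmetric Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be the number of solutions of the symmetric binary perceptron with $n$ variables and $\lfloor\alpha n\rfloor$ constraints, divided by its expectation. The lognormal limit and the contiguity theorem of Abbe, Li and Sly cover all densities below the capacity $\alpha_c$. We determine how far they extend to higher moments and to several planted solutions, and find that both extensions eventually fail strictly below capacity.

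For Rademacher or Gaussian disorder and every real $p>1$, we give an explicit density $\alpha_p$ such that $W^p$ is uniformly integrable for $\alpha<\alpha_p$ and has exponentially large mean for $\alpha>\alpha_p$. As $p\to\infty$ these densities decrease to an explicit $\alpha_\infty$, and $0<\alpha_\infty<\alpha_c$ for every margin. We also show that (i) $\alpha_k$ is the threshold for contiguity when $k$ solutions are planted jointly; (ii) for Gaussian disorder, $\alpha_\infty$ is the threshold for $\log W$ to have a subgaussian upper tail uniformly in $n$; (iii) for Rademacher disorder, the upper tail of $n^{-1}\log W$ changes speed from $n$ to $n^2$ at an explicit level, which is also the largest value reachable by flipping $d$ entries of a typical matrix when $n^{3/2}\ll d\ll n^2$.
\end{abstract}

\section{Introduction}
The symmetric binary perceptron is a dense random constraint satisfaction problem, proposed by Aubin, Perkins and Zdeborov\'a \cite{APZ} as a tractable model of memorization in a neural network. Fix a margin $\kappa>0$ and a density $\alpha>0$, and put $m=\lfloor\alpha n\rfloor$. Let $G$ be an $m\times n$ matrix with rows $g_1,\dots,g_m$ and i.i.d.\ entries, which are either uniform on $\{\pm1\}$ (Rademacher disorder) or standard normal (Gaussian disorder). Define
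\[
S(G):=\{x\in\{\pm1\}^n:\ |g_j\cdot x|\le\kappa\sn\text{ for all }j\le m\},\qquad Z(G):=|S(G)|,\qquad W:=\frac{Z(G)}{\E Z}.
\]
Write $P_\kappa=\bP(|N|\le\kappa)$ for a standard normal $N$. The capacity of the model is $\alpha_c=-\log2/\log P_\kappa$ \cite{APZ,PX,ALS}.

Abbe, Li and Sly \cite{ALS} developed a small graph conditioning method for dense models. For all $\alpha<\alpha_c$ they obtained from it a lognormal limit for $W$, and the contiguity of the planted and unplanted models. The critical window and the law of the threshold were later found by Altschuler \cite{Alt} and by Sah and Sawhney \cite{SS}. For Gaussian disorder, Du, Gong, Huang and Li \cite{DGHL} have extended the fluctuation theory to general even activations, throughout a second moment regime and on its critical boundary. All these works rest on two moments of $Z$, and at that level of detail nothing happens between density $0$ and $\alpha_c$. There are several natural ways to ask for more.

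\begin{itemize}
\item {\bf Convergence of moments.} A lognormal law has moments of all orders. Do the moments of $W$ stay bounded, and converge along with its distribution?

\item {\bf Planting several solutions.} Contiguity says that planting one solution cannot be detected with high probability. To study tuples of solutions, one would like to plant $k$ of them at once. Is the resulting model still contiguous?

\item {\bf The upper tail.} Taken at face value, the lognormal law predicts $\bP(W\ge e^t)\le Ce^{-ct^2}$, so that an exponential excess of solutions would have probability $e^{-cn^2}$. Is this correct?

\item {\bf Stability.} Does the bound $Z\le e^{o(n)}\E Z$ survive if an adversary alters a vanishing fraction of the entries of $G$?
\end{itemize}

{\bf Our contribution.} We find the sharp density threshold for each question. The $p$-th moment and the model with $p$ planted solutions share a threshold $\alpha_p$, given by a scalar variational formula. All four questions have a positive answer below $\alpha_\infty=\lim_p\alpha_p$. Above $\alpha_\infty$ all four have a negative answer, the first two for large $p$ and $k$. The results on moments and planting hold for both kinds of disorder. The tail bound on all scales is proved for Gaussian disorder, and the results on exponential deviations and on adversaries are proved for Rademacher disorder.

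The density $\alpha_\infty$ is strictly below capacity for every $\kappa$. For example, $\kappa=2$ gives $\alpha_\infty\approx4.42$ and $\alpha_c\approx14.88$. As $\kappa\to\infty$ we have $\alpha_\infty/\alpha_c\sim1/(\kappa^2\log2)$, so for wide margins the strengthened statements fail on almost all of the satisfiable range.

We recall the closest earlier work. Expected numbers of tuples of solutions with prescribed overlaps were studied by Baldassi, Della Vecchia, Lucibello and Zecchina \cite{BDLZ}, rigorously for up to four solutions, and by Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu \cite{GKPX} in their work on overlap gaps. A moment of $W$ requires an optimization over all overlap structures, and we need to control it up to a constant factor. The function which defines $\alpha_\infty$ is a limiting case of the annealed local entropies considered in \cite{BEKZ}. For the Sherrington--Kirkpatrick model, Talagrand \cite{Tal} proved that moments of real order $p>1$ are replica symmetric on the exponential scale. Our Lemma \ref{l:exp} is an analogue for the perceptron, and its last step uses the convex selection principle of Chen, Mourrat and Xia \cite{CMX}. The typical free energy of Ising perceptrons with Gaussian disorder and bounded potentials was recently determined in \cite{OAI}; we do not use that result.

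\section{Main Results}
\subsection{Main Theorem}
Let $\varphi$ be the standard normal density, and set
\[
b=b(\kappa):=\frac{2\kappa\varphi(\kappa)}{P_\kappa},\qquad I(y):=\frac{1+y}{2}\log(1+y)+\frac{1-y}{2}\log(1-y).
\]
In the notation of \cite{ALS}, $b=1-\mu_{2,\kappa}$ and $\alpha b^2=4\beta^2$. For $q\in[0,1]$ let $f_q(y):=\bP(|y+\sqrt{1-q}\,N|\le\kappa)$. For real $p>1$ put $c_p:=p(p-1)/2$ and $\psi_p(r):=\log\E\cosh^p(\sqrt r\,N)-pr/2$. Define
\begin{align*}
\Delta_p(q)&:=\log\E\Big[\Big(\frac{f_q(\sqrt q\,N)}{P_\kappa}\Big)^p\Big], & J_p(q)&:=\sup_{r\ge0}\,\{c_pqr-\psi_p(r)\},\\
\Delta_\infty(q)&:=\log\frac{f_q(0)}{P_\kappa}, & J_\infty(q)&:=I(\sqrt q).
\end{align*}
For $1<p\le\infty$ let
\[
\Lambda_p(\alpha):=\max_{0\le q\le1}\{\alpha\Delta_p(q)-J_p(q)\},\qquad \alpha_p:=\inf_{0<q\le1}\frac{J_p(q)}{\Delta_p(q)}.
\]
Thus $\Lambda_p(\alpha)=0$ for $\alpha\le\alpha_p$, and $\Lambda_p(\alpha)>0$ for $\alpha>\alpha_p$. Throughout, $\kappa$ and $\alpha$ are fixed and $n$ is large enough that $\E Z>0$.

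\begin{thm}\label{t:main}
Let $\kappa>0$ and $1<p<\infty$, and let the disorder be Rademacher or Gaussian.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_p$, then the sequence $W^p$ is uniformly integrable.
\item[(ii)] If $\alpha>\alpha_p$, then $n^{-1}\log\E W^p\to\Lambda_p(\alpha)>0$.
\item[(iii)] The threshold $\alpha_p$ is nonincreasing in $p$, equals $\alpha_c$ for $p\le2$, and tends to $\alpha_\infty$ as $p\to\infty$. For every $\kappa$ we have $0<\alpha_\infty<\alpha_c$. For $\kappa\ge\sqrt3$,
\[
\alpha_\infty=\frac{P_\kappa}{2\kappa\varphi(\kappa)}.
\]
\end{enumerate}
\end{thm}

Below $\alpha_p$, therefore, convergence of $W$ in distribution along any sequence of $n$ implies convergence of its $p$-th moment. For Rademacher disorder and $\alpha<\alpha_c$, Theorem 2.1 of \cite{ALS} gives $\log W\xrightarrow{d}\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=-\frac12\log(1-\alpha b^2)-\frac12\alpha b^2$. Hence, along odd $n$,\footnote{For even $n$, the probability that a Rademacher row accepts two given vectors contains a term of order $1/n$ whose sign depends on the parity of their distance. It comes from the nonzero lattice points in Section \ref{ss:generic}, and does not appear in the expansion used in \cite{ALS}. We therefore quote the explicit limit only for odd $n$. Our theorems hold for both parities, and their proofs do not use the limit law.}
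\[
\E W^p\longrightarrow\begin{cases}\exp(c_p\sigma^2),&\alpha<\alpha_p,\\ \infty,&\alpha>\alpha_p.\end{cases}
\]
We do not determine whether $\E W^p$ is bounded at $\alpha=\alpha_p$.

\subsection{Consequences and further results}
\begin{defn}[$k$ solutions planted]
Let $x^1,\dots,x^k$ be uniform on $\{\pm1\}^n$, independent of each other and of $G$. Condition the whole collection $(G,x^1,\dots,x^k)$ on the event $x^1,\dots,x^k\in S(G)$, and let $\bP^{*k}$ be the resulting law of $G$.
\end{defn}
For $k=1$ this is the usual planted model. For larger $k$ the conditioning also acts on the overlaps of the planted vectors.

\begin{thm}[Contiguity]\label{t:cont}
Let $k\ge2$ be an integer, and let the disorder be Rademacher or Gaussian. If $\alpha<\alpha_k$, then $\bP^{*k}$ is contiguous with respect to $\bP$, and $\bP^{*k}$ and $\bP^{*1}$ are mutually contiguous. If $\alpha>\alpha_k$, then there are $c>0$ and events $\mathcal A_n$ with $\bP(\mathcal A_n)\le e^{-cn}$ and $\bP^{*k}(\mathcal A_n)\ge1-e^{-cn}$ for large $n$.
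\end{thm}

In particular, at every density in $(\alpha_\infty,\alpha_c)$, planting a large enough constant number of solutions is detectable with exponentially small error.

\begin{thm}[Lognormal tail on all scales]\label{t:gauss}
Let the disorder be Gaussian. If $\alpha<\alpha_\infty$, then there are $C,c>0$ such that
\[
\bP(W\ge e^t)\le Ce^{-ct^2}\qquad\text{for all $n$ and all }t>0.
\]
If $\alpha>\alpha_\infty$, then no such constants exist.
\end{thm}

For Rademacher disorder we prove a corresponding statement on the exponential scale. It holds at every density.

\begin{thm}[Two speeds]\label{t:tail}
Let the disorder be Rademacher and let $\alpha>0$. Then
\[
-\log\bP(W\ge e^{tn})=\begin{cases}\Theta(n),&0<t<\Lambda_\infty(\alpha),\\ \Theta(n^2),&\Lambda_\infty(\alpha)<t<-\alpha\log P_\kappa.\end{cases}
\]
\end{thm}
The first range is nonempty exactly when $\alpha>\alpha_\infty$. The right end of the second range corresponds to $Z=2^n$.

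\begin{thm}[Adversarial flips]\label{t:adv}
Let the disorder be Rademacher and let $\alpha>0$. Let $Z^{[d]}$ be the maximum of $Z(G')$ over all $\pm1$ matrices $G'$ which differ from $G$ in at most $d=d(n)$ entries. If $d/n^{3/2}\to\infty$ and $d/n^2\to0$, then
\[
\frac1n\log\frac{Z^{[d]}}{\E Z}\xrightarrow{p}\Lambda_\infty(\alpha).
\]
If $d/n^{3/2}\to0$, then $\bP(Z^{[d]}\ge e^{tn}\E Z)\to0$ for every $t>0$.
\end{thm}

\subsection{The origin of the new threshold}
We describe informally the event responsible for $\alpha_\infty$. Suppose that some $v\in\{\pm1\}^n$ has $|g_j\cdot v|\le\varepsilon\sn$ for all $j$. This costs only $e^{-O(n)}$ in probability. Consider the vectors $x$ with $x\cdot v=\sqrt q\,n$, which make up a fraction of about $e^{-nJ_\infty(q)}$ of the cube. For such $x$ the variance of $g_j\cdot x/\sn$ drops from $1$ to about $1-q$, so each constraint becomes easier by the factor $e^{\Delta_\infty(q)}$. These vectors contribute about $\exp(n(\alpha\Delta_\infty(q)-J_\infty(q)))$ to $W$.

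If this exponent is positive, its $p$-th multiple exceeds the cost of the event once $p$ is large. The event amounts to a rank-one change of $G$, and it is too rare to affect the limit in distribution. Our upper bounds show that no event of probability $e^{-o(n^2)}$ does better. For finite $p$, the functions $\Delta_p$ and $J_p$ give the exact balance between gain and cost.

\section{Proof Outline}
The proof of Theorem \ref{t:main} has two stages. The first computes the moments on the exponential scale.

\begin{lem}\label{l:exp}
For Rademacher or Gaussian disorder, every $\alpha>0$ and every real $p>1$, we have $n^{-1}\log\E W^p\to\Lambda_p(\alpha)$.
\end{lem}

To prove this we add a Gaussian external field of variance $r$, and show that every subsequential limit of $n^{-1}\log\E Z^p$ is jointly convex in $(\alpha,r)$. In directions where both parameters increase, convexity holds exactly for each $n$. In the other directions it holds up to a third-order error, which a concentration estimate for the overlap shows to be negligible. Convexity then determines the limit from its values at $\alpha=0$.

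Below $\alpha_p$, Lemma \ref{l:exp} gives only $\E W^p=e^{o(n)}$. The second stage improves this to a constant. For $x^1,\dots,x^k\in\{\pm1\}^n$ and $B\subseteq\{1,\dots,k\}$, put
\[
R_B:=\frac1n\sum_{i=1}^n\prod_{a\in B}x^a_i,\qquad R_{aa'}:=\frac{x^a\cdot x^{a'}}{n}.
\]
\begin{defn}
A $k$-tuple is \emph{$\varepsilon$-generic} if $|R_B|\le\varepsilon$ for every nonempty $B$ of even size.
\end{defn}
Write $Z_j$ for the number of vectors which satisfy the first $j$ constraints, and $W_j:=Z_j/\E Z_j$.

\begin{lem}\label{l:generic}
Let the disorder be Rademacher or Gaussian, let $k\ge2$ and suppose that $\alpha b^2<1$. There are $\varepsilon,C>0$ such that, for all large $n$ and all $j\le\alpha n$, the expected number of $\varepsilon$-generic $k$-tuples which satisfy the first $j$ constraints is at most $C(\E Z_j)^k$.
\end{lem}

So generic tuples never make a moment diverge. On the other hand, if nongeneric tuples carry weight under the law tilted by $W_j^p$, then the next constraint multiplies $\E W_j^p$ by a factor bounded away from $1$. By Lemma \ref{l:exp}, this can happen for only $o(n)$ values of $j$ at densities below $\alpha_p$. Since $W_j$ is a martingale, a single good value $j\ge m$ is enough.

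Theorems \ref{t:tail} and \ref{t:adv} follow from the next lemma and concentration of measure in the Hamming cube of matrices.

\begin{lem}\label{l:robust}
Let the disorder be Rademacher, let $\alpha>0$ and let $t>\Lambda_\infty(\alpha)$. There is $\delta>0$ such that $Z^{[\delta n^2]}<e^{tn}\E Z$ with probability tending to $1$.
\end{lem}

Finally, we need some facts about the scalar functions.

\begin{lem}\label{l:special}
Let $1<p<\infty$.
\begin{enumerate}
\item[(a)] The functions $\Delta_p,J_p,\Delta_\infty,J_\infty$ are continuous and nondecreasing on $[0,1]$ and vanish at $0$. Both $\Delta_p$ and $\Delta_\infty$ are positive on $(0,1]$. The function $\psi_p$ is convex and differentiable, and $\psi_p'/c_p$ maps $(0,\infty)$ onto $(0,1)$.
\item[(b)] $\alpha_p\le\min(\alpha_c,b^{-2})$, and $\alpha_2=\alpha_c$.
\item[(c)] $\Lambda_p(\alpha)/p\to\Lambda_\infty(\alpha)$ as $p\to\infty$, for every $\alpha>0$.
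\item[(d)] $\Delta_\infty$ is Lipschitz, and $\Delta_\infty(q)\ge cq$ for some $c>0$. Moreover $0<\alpha_\infty<\alpha_c$, and $\alpha_\infty=1/b$ if $\kappa\ge\sqrt3$.
\end{enumerate}
\end{lem}
The proof, in Section \ref{ss:special}, does not depend on the rest of the paper.

\section{Proofs of Main Results}
For a row $g$ write $s(x):=g\cdot x/\sn$, and write $s_j(x)$ when $g=g_j$. The law of $s(x)$ does not depend on $x$. Put $P_{\kappa,n}:=\bP(|s(x)|\le\kappa)$, so that $\E Z_j=2^nP_{\kappa,n}^j$ and $P_{\kappa,n}\to P_\kappa$. Constants $C,c>0$ do not depend on $n$ and may change from line to line.

We use Lindeberg's replacement argument in the following form. If $H:\R^k\to\R$ has bounded derivatives up to order four, then for all $x^1,\dots,x^k\in\{\pm1\}^n$,
\begin{equation}\label{eq:lind}
\big|\E_{\rm Rad}H(s(x^1),\dots,s(x^k))-\E_{\rm Gauss}H(s(x^1),\dots,s(x^k))\big|\le C/n,
\end{equation}
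where $C$ depends only on $k$ and those bounds. Indeed, the first three moments of the entries agree, so each of the $n$ replacements costs $O(n^{-2})$.

For $0<\varepsilon<1$ fix a smooth even function $u_\varepsilon$ which is nonincreasing on $[0,\infty)$, equals $1$ on $[-\kappa,\kappa]$, and equals $\varepsilon$ outside $[-\kappa-\varepsilon,\kappa+\varepsilon]$.

Given a probability measure on the cube, $\av{\cdot}$ denotes the average over independent samples $x^1,x^2,\dots$ from it. We write $\Cov(U,V):=\av{UV}-\av U\av V$ and
\[
Q:=\av{R_{12}}=|\av x|^2/n\in[0,1].
\]

\subsection{Proof of Lemma \ref{l:exp}}
Fix $p>1$ and $u=u_\varepsilon$. In this subsection $m$ is a free integer parameter. Let $z$ be a standard Gaussian vector in $\R^n$, independent of the rows, and define
\[
v_r(x):=e^{\sqrt r\,z\cdot x-rn/2},\qquad Z(m,r):=2^{-n}\sum_xv_r(x)\prod_{j\le m}u(s_j(x)).
\]
Put $A(m,r):=\E Z(m,r)^p$ and $L:=\log A$. Then $L(0,r)=n\psi_p(r)$. The Gibbs measure is the probability measure proportional to the summands of $Z(m,r)$. For a function $f$ of the disorder and of samples from this measure, set
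\[
\nu(f):=\E[Z(m,r)^p\av f]/A(m,r).
\]
Adding a row multiplies $Z(m,r)$ by $\av{u(s(x))}$, where the row is fresh. Raising $r$ by $h$ has the same effect in law as multiplying by $\av{v_h}$, where the Gaussian vector is fresh.

\begin{lem}\label{l:plus}
For every integer $a\ge0$ and real $h\ge0$,
\begin{equation}\label{eq:plus}
2L(m+a,r+h)\le L(m,r)+L(m+2a,r+2h).
\end{equation}
Moreover,
\begin{equation}\label{eq:field}
\partial_rL(m,r)=c_pn\,\nu(Q)\qquad\text{and}\qquad A(m,r+h)\ge A(m,r)\,\nu(e^{c_pnhQ}).
\end{equation}
\end{lem}
\begin{proof}
Fix a probability measure on the cube. Let $U,U'$ be independent copies of the product of $a$ row weights and $v_h$. By convexity of $y\mapsto y^p$,
\[
\av{UU'}^p\ge\av U^p\av{U'}^p+p\av U^{p-1}\av{U'}^{p-1}\Cov(U,U').
\]
The last term has expectation $p\Cov(T,T)\ge0$, where $T(x)=\E[\av U^{p-1}U(x)]$. Hence
\begin{equation}\label{eq:square}
\E\av{UU'}^p\ge(\E\av U^p)^2.
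\end{equation}
Apply this to the Gibbs measure, average under $\nu$ and use Jensen's inequality. This gives \eqref{eq:plus}.

By It\^o's formula, $\E\av{v_h}^p=1+c_p\int_0^h\E[\av{v_t}^{p-2}|\av{xv_t}|^2]\,dt$. The derivative at $h=0$ is $c_pnQ$, which gives the formula for $\partial_rL$. Iterating \eqref{eq:square} with $a=0$ yields $\E\av{v_h}^p\ge(\E\av{v_{h/2^i}}^p)^{2^i}$. The right side tends to $e^{c_pnhQ}$ as $i\to\infty$, and averaging under $\nu$ completes the proof.
\end{proof}

It is well known that a Gaussian field suppresses thermal fluctuations of the overlap, typically on average over the strength of the field. Because $p>1$, we can prove this for each strength.

\begin{lem}\label{l:thermal}
For $r\ge r_0>0$ and every $m$, we have $\nu((R_{12}-Q)^4)\le C/n^2$, where $C$ depends only on $p$ and $r_0$.
\end{lem}
\begin{proof}
Condition on the rows. Write $y=\sqrt r\,z$, let $\gamma_r$ be its density, and write $Z(m,r)=\zeta(y)=\sum_xw(x)e^{y\cdot x}$. For $x$ in the cube let $\hat x=x/\sn$, and define
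\[
Y(x,y):=\frac{\zeta(y+\hat x)\zeta(y-\hat x)}{\zeta(y)^2}=\av{\cosh(\hat x\cdot(x^2-x^3))}\ge1,\qquad
\rho_x(y):=w(x)e^{y\cdot x}\zeta(y)^{p-1}\gamma_r(y).
\]
Since $|\hat x|=1$,
\[
\rho_x(y)\,Y(x,y)^{(p-1)/2}=e^{1/(2r)}\sqrt{\rho_x(y+\hat x)\rho_x(y-\hat x)}.
\]
By Cauchy--Schwarz, the integral of the right side over $y$ is at most $e^{1/(2r)}\int\rho_x$. Summing over $x$ and averaging over the rows gives $\nu(Y(x^1,y)^{(p-1)/2})\le e^{1/(2r)}$.

Let $\lambda=\min(1,(p-1)/2)$. Given the disorder and $x^1$, Markov's inequality bounds the probability that $\sn|R_{12}-R_{13}|\ge t$ by $\min(1,2Ye^{-t})\le(2Ye^{-t})^\lambda$. So $\sn|R_{12}-R_{13}|$ has an exponential tail under $\nu$, and $\nu((R_{12}-R_{13})^4)\le C/n^2$. The same bound follows for $R_{12}-R_{34}=(R_{12}-R_{13})+(R_{31}-R_{34})$. Jensen's inequality in $x^3,x^4$ now gives the claim.
\end{proof}

Fix $\tau>0$. By a \emph{small weight} we mean either a fresh row weight $U(x)=u(s(x))$ or a fresh field weight $V(x)=v_{\tau/n}(x)=\exp(\sqrt\tau\,z\cdot x/\sn-\tau/2)$.

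\begin{lem}\label{l:cov}
Let $X_1,X_2$ be independent small weights. For every probability measure on the cube,
\[
\E\Cov(X_1,X_2)^4\le C\big(\av{(R_{12}-Q)^4}+n^{-2}\big),
\]
where $C$ depends only on $u$ and $\tau$.
\end{lem}
\begin{proof}
We have $\Cov(X_1,X_2)=\frac12\av{(X_1(x^1)-X_1(x^2))(X_2(x^1)-X_2(x^2))}$. By independence,
\[
\E\Cov(X_1,X_2)^4=\frac1{16}\av{D_1D_2},\qquad D_i:=\E\prod_{l=1}^4\big(X_i(x^{2l-1})-X_i(x^{2l})\big).
\]
Let $\phi$ be $u$ or $y\mapsto e^{\sqrt\tau y-\tau/2}$, according to the type of $X_i$, and let $H(y)=\prod_{l=1}^4(\phi(y_{2l-1})-\phi(y_{2l}))$. Let $R$ be the $8\times8$ overlap matrix. Let $R^0$ have $1$ on the diagonal and $Q$ elsewhere. Let $\xi_t$ be a centered Gaussian vector with covariance $(1-t)R^0+tR$, and put $\omega(t)=\E H(\xi_t)$. Then $D_i=\omega(1)+O(1/n)$. This is exact for Gaussian weights, and follows from \eqref{eq:lind} for a Rademacher row.

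Gaussian integration by parts gives
\[
\omega'(t)=\sum_{a<a'}(R_{aa'}-Q)\,\E\,\partial_a\partial_{a'}H(\xi_t),\qquad|\omega''(t)|\le C\max_{a<a'}|R_{aa'}-Q|^2.
\]
The vector $\xi_0$ is exchangeable. Given $a$ and $a'$, some pair $\{2l-1,2l\}$ contains neither, and both $H$ and $\partial_a\partial_{a'}H$ change sign when that pair is swapped. Hence $\omega(0)=\omega'(0)=0$. It follows that $|D_i|\le C(\max_{a<a'}|R_{aa'}-Q|^2+1/n)$, which proves the lemma.
\end{proof}

\begin{lem}\label{l:minus}
For $r\ge r_0>0$ and every $m$,
\[
2L(m+1,r+\tau/n)\le L(m+2,r)+L(m,r+2\tau/n)+Cn^{-3/2},
\]
where $C$ depends only on $p,u,\tau,r_0$.
\end{lem}
\begin{proof}
Let $X_1,X_2$ be independent small weights, and let $\E'$ denote expectation over them. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\av{X_1X_2}^p=\sum_{i=0}^2\binom pi(\av{X_1}\av{X_2})^{p-i}\Cov(X_1,X_2)^i+\mathcal E,
\end{equation}
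where
\[
|\mathcal E|\le C|\Cov(X_1,X_2)|^3\big(\av{X_1X_2}^{p-3}+(\av{X_1}\av{X_2})^{p-3}\big).
\]
By Jensen's inequality, each positive or negative moment of $\av{X_1X_2}$, $\av{X_1}$ and $\av{X_2}$ is bounded uniformly in $n$ and in the measure. H\"older's inequality and Lemmas \ref{l:thermal} and \ref{l:cov} then give
\[
\nu(\E'|\mathcal E|)\le C\big(\nu(\E'\Cov(X_1,X_2)^4)\big)^{3/4}\le Cn^{-3/2}.
\]

The three binomial coefficients in \eqref{eq:taylor} are positive, because $p>1$. So the sum there is an inner product $\Phi(X_1)\cdot\Phi(X_2)$, where
\[
\Phi(X):=\Big(\tbinom pi^{1/2}\av X^{p-i}(X-\av X)^{\otimes i}\Big)_{i=0,1,2}
\]
lies in the direct sum of tensor powers of $L^2$ of the Gibbs measure. Put $\Phi_U=\E'\Phi(U)$ and $\Phi_V=\E'\Phi(V)$. The ratios
\[
\frac{A(m+2,r)}{A(m,r)},\qquad\frac{A(m,r+2\tau/n)}{A(m,r)},\qquad\frac{A(m+1,r+\tau/n)}{A(m,r)}
\]
are within $Cn^{-3/2}$ of $\nu(|\Phi_U|^2)$, $\nu(|\Phi_V|^2)$ and $\nu(\Phi_U\cdot\Phi_V)$ respectively. All three ratios lie between positive constants. The lemma follows from Cauchy--Schwarz.
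\end{proof}

\begin{proof}[Proof of Lemma \ref{l:exp}]
Let $N'$ be an independent copy of $N$, and define the continuous function
\[
\Psi_u(q):=\log\E\big[\big(\E_{N'}u(\sqrt q\,N+\sqrt{1-q}\,N')\big)^p\big].
\]
We first show that
\begin{equation}\label{eq:hopf}
\frac1nL(\lfloor\alpha n\rfloor,0)\to\max_{0\le q\le1}\{\alpha\Psi_u(q)-J_p(q)\}.
\end{equation}

\emph{Step 1: convexity.} Put $F_n(\alpha,r)=L(\lfloor\alpha n\rfloor,r)/n$. We have $|L(m+1,r)-L(m,r)|\le p\log(1/\varepsilon)$ and $0\le\partial_rL\le c_pn$. So every subsequence has a further subsequence along which $F_n$ converges locally uniformly to a Lipschitz function $F$ on $[0,\infty)^2$, with $F(0,r)=\psi_p(r)$. We work along such a subsequence.

By \eqref{eq:plus}, $F$ is convex along every line whose direction has two nonnegative coordinates. By Lemma \ref{l:minus}, the sequence $i\mapsto L(m+i,r-i\tau/n)+Ci^2n^{-3/2}$ is convex as long as $r-i\tau/n\ge r_0$. For $i=O(n)$ the added term is $O(\sn)$. As $\tau$ and $r_0$ are arbitrary, $F$ is also convex along every line of negative slope. Thus $F$ is convex.

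\emph{Step 2: the gradient.} Let $(\alpha,r)\in(0,\infty)^2$ be a point where $F$ is differentiable. Put $q=\partial_rF(\alpha,r)/c_p\in[0,1]$ and $m=\lfloor\alpha n\rfloor$. Convexity of $L$ in $r$ and \eqref{eq:field} give $\nu(Q)\to q$. They also give, for $\eta,h>0$,
\[
\nu(Q\ge q+\eta)\le\exp\big(n[F_n(\alpha,r+h)-F_n(\alpha,r)-c_ph(q+\eta)]\big),
\]
which tends to $0$ if $h$ is small. Hence $\nu(|Q-q|)\to0$, and $\nu(|R_{12}-q|)\to0$ by Lemma \ref{l:thermal}.

Let $U$ be a fresh row weight. By \eqref{eq:lind}, for each integer $k\ge1$,
\[
\nu(\E'\av U^k)=\nu\Big(\E'\prod_{a\le k}u(s(x^a))\Big)\to\E\big[\big(\E_{N'}u(\sqrt q\,N+\sqrt{1-q}\,N')\big)^k\big].
\]
Since $0\le\av U\le1$, polynomial approximation extends this to the exponent $p$. That is, $L(m+1,r)-L(m,r)\to\Psi_u(q)$. Because $L$ is convex in $m$, the same difference tends to $\partial_\alpha F(\alpha,r)$. So $\nabla F(\alpha,r)=(\Psi_u(q),c_pq)$, and convexity gives
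\begin{equation}\label{eq:plane}
F(\alpha',r')\ge F(\alpha,r)+\Psi_u(q)(\alpha'-\alpha)+c_pq(r'-r)\qquad\text{for all }\alpha',r'\ge0.
\end{equation}

\emph{Step 3: the formula.} Here we argue as in \cite{CMX}. Take $\alpha'=0$ in \eqref{eq:plane} and optimize over $r'$. This gives $F(\alpha,r)\le\alpha\Psi_u(q)-J_p(q)+c_pr$. Points of differentiability are dense, so $F(\alpha,0)$ is at most the right side of \eqref{eq:hopf}.

For the converse, fix $r_0>0$ and put $q_0=\psi_p'(r_0)/c_p$. Take points of differentiability which tend to $(0,r_0)$ and whose values of $q$ converge, say to $q_1$. In the limit, \eqref{eq:plane} becomes
\[
F(\alpha',r')\ge\psi_p(r_0)+\alpha'\Psi_u(q_1)+c_pq_1(r'-r_0).
\]
The case $\alpha'=0$ forces $q_1=q_0$. The case $r'=0$ then gives $F(\alpha',0)\ge\alpha'\Psi_u(q_0)-J_p(q_0)$. By Lemma \ref{l:special}(a), $q_0$ ranges over $(0,1)$ and $J_p$ is continuous. Thus every subsequential limit has the value claimed in \eqref{eq:hopf}.

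\emph{Step 4: hard constraints.} Let $u_0$ be the indicator of $[-\kappa,\kappa]$, and let $U_0,U_\varepsilon$ be the weights that $u_0,u_\varepsilon$ assign to one row. For every probability measure on the cube,
\[
\E\av{U_0}^p\ge P_{\kappa,n}^p,\qquad0\le\E\av{U_\varepsilon}^p-\E\av{U_0}^p\le p\,\E(u_\varepsilon-u_0)(s(x))\le C\varepsilon+o(1).
\]
Replace $u_0$ by $u_\varepsilon$ one row at a time, conditioning on the other rows. Each replacement changes the logarithm of the $p$-th moment by at most $C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. The same estimate gives $|\Psi_{u_\varepsilon}-\Psi_{u_0}|\le C\varepsilon$. Letting $\varepsilon\to0$ extends \eqref{eq:hopf} to $u_0$. Since $\Psi_{u_0}=\Delta_p+p\log P_\kappa$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{l:generic}}\label{ss:generic}
Choose $\lambda$ with $b^2<\lambda<1/\alpha$. We claim that if $\varepsilon$ is small and $n$ is large, then every $\varepsilon$-generic tuple satisfies
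\begin{equation}\label{eq:row}
\bP(|s(x^a)|\le\kappa\text{ for all }a\le k)\le P_{\kappa,n}^k\exp\Big(\frac\lambda2\sum_{a<a'}R_{aa'}^2+\frac Cn\Big).
\end{equation}

Let $\Gamma_\kappa(R)$ be the probability that a centered Gaussian vector with correlation matrix $R$ lies in $[-\kappa,\kappa]^k$. It is smooth in $\kappa$ and $R$ when $R$ is near the identity. On the Gaussian density, differentiation in $R_{aa'}$ acts as $\partial_a\partial_{a'}$. Over $[-\kappa,\kappa]$ we have $\int\varphi'=0$ and $\int\varphi''=-bP_\kappa$. So at the identity, all first derivatives and all mixed second derivatives vanish, and
\[
\Gamma_\kappa(R)=P_\kappa^k\Big(1+\frac{b(\kappa)^2}2\sum_{a<a'}R_{aa'}^2+O\big(\max_{a<a'}|R_{aa'}|^3\big)\Big),
\]
locally uniformly in $\kappa$. This proves \eqref{eq:row} for Gaussian disorder.

For Rademacher disorder, let $K$ be the largest integer with $K\le\kappa\sn$ and $K\equiv n\pmod2$. Put $\kappa_n=(K+1)/\sn$, so that $\kappa_n\to\kappa$. It suffices to show that the left side of \eqref{eq:row} equals $\Gamma_{\kappa_n}(R)+O(1/n)$, since the case $k=1$ also gives $P_{\kappa,n}=P_{\kappa_n}+O(1/n)$. By Fourier inversion, that left side is
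\begin{equation}\label{eq:fourier}
\pi^{-k}\int_{[-\pi/2,\pi/2]^k}\chi(\theta)\prod_{a=1}^k\frac{\sin((K+1)\theta_a)}{\sin\theta_a}\,d\theta,\qquad\chi(\theta):=\prod_{i=1}^n\cos\Big(\sum_a\theta_ax_i^a\Big).
\end{equation}
Each of the $k$ fractions is at most $K+1=O(\sn)$ in absolute value.

Take $\varepsilon\le2^{-k}$. For $\sigma\in\{\pm1\}^k$, the proportion of $i$ with $(x_i^1,\dots,x_i^k)=\pm\sigma$ equals
\[
2^{1-k}\sum_{|B|\text{ even}}R_B\prod_{a\in B}\sigma_a\ge2^{-k}.
\]
Hence $|\chi(\theta)|\le e^{-cn\,d(\theta)^2}$, where $d(\theta)=\max_\sigma\dist(\sigma\cdot\theta,\pi\Z)$. Let
\[
\mathcal L:=\Big\{\theta\in\tfrac\pi2\Z^k:\ \sum_a\theta_a\in\pi\Z\Big\}.
\]
Comparing two sign vectors which differ only at $a$ shows that $\theta_a$ is within $d(\theta)$ of $\frac\pi2\Z$. If $(k+1)d(\theta)<\pi/2$, the resulting point of $\frac\pi2\Z^k$ lies in $\mathcal L$. Since $\dist(\theta,\mathcal L)$ is bounded, it follows that $d(\theta)\ge c\dist(\theta,\mathcal L)$ for all $\theta$.

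Up to an exponentially small error, we may therefore restrict \eqref{eq:fourier} to small fixed neighborhoods of the points of $\mathcal L$ in the domain. Each nonzero such point has at least two coordinates equal to $\pm\pi/2$. Near it, two of the fractions are bounded, so its contribution is $O(n^{(k-2)/2}n^{-k/2})=O(1/n)$.

The eigenvalues of $R$ are at least $1-k\varepsilon\ge1/2$. So near the origin,
\[
|\chi(\theta)-e^{-n\theta^\top R\theta/2}|\le Cn|\theta|^4e^{-cn|\theta|^2},\qquad\frac{\theta_a}{\sin\theta_a}=1+O(\theta_a^2).
\]
Replacing $\chi$ by the Gaussian factor and $\sin\theta_a$ by $\theta_a$ thus costs $O(1/n)$. Extending the integral to $\R^k$ costs an exponentially small amount. The result is the Fourier representation of $\Gamma_{\kappa_n}(R)$, and \eqref{eq:row} is proved.

Put $\vartheta=\alpha\lambda<1$, and decrease $\varepsilon$ so that $\vartheta(1+k\varepsilon)<1$. By \eqref{eq:row}, the expectation in the lemma is at most
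\[
C(\E Z_j)^k\;\E\Big[\exp\Big(\frac{\vartheta n}2\sum_{a<a'}R_{aa'}^2\Big);\ \max_{a<a'}|R_{aa'}|\le\varepsilon\Big],
\]
where the $x^a$ are now independent and uniform. Fix $x^1,\dots,x^{k-1}$ with pairwise overlaps at most $\varepsilon$ in absolute value, and let $\xi$ be a standard Gaussian vector in $\R^{k-1}$. Using $\cosh y\le e^{y^2/2}$,
\[
\E_{x^k}\exp\Big(\frac{\vartheta n}2\sum_{a<k}R_{ak}^2\Big)=\E_\xi\E_{x^k}\exp\Big(\sqrt{\vartheta/n}\sum_{a<k}\xi_a\,x^a\cdot x^k\Big)\le\E_\xi e^{\vartheta(1+k\varepsilon)|\xi|^2/2}\le C.
\]
Repeating this for $x^{k-1},\dots,x^2$ completes the proof.\qed

\subsection{Proof of Theorem \ref{t:main} and Theorem \ref{t:cont}}
\begin{proof}[Proof of Theorem \ref{t:main}]
Part (ii) is contained in Lemma \ref{l:exp}. That lemma also shows that $\Lambda_p(\alpha)/p$ is nondecreasing in $p$, so $\alpha_p$ is nonincreasing. By Lemma \ref{l:special}(c), $\Lambda_\infty(\alpha)=0$ if and only if $\Lambda_p(\alpha)=0$ for all finite $p$. Thus $\alpha_\infty=\inf_p\alpha_p$. The rest of (iii) follows from Lemma \ref{l:special}(b) and (d).

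For (i), choose $\alpha'\in(\alpha,\alpha_p)$ and extend $G$ by further independent rows. The sequence $W_j$ is a martingale, so $a_j:=\log\E W_j^p$ is nonnegative and nondecreasing. Lemma \ref{l:exp} gives $a_{\lfloor\alpha'n\rfloor}=o(n)$. Hence there is $j=j(n)$ with $m\le j<\lfloor\alpha'n\rfloor$ and $a_{j+1}-a_j\to0$.

Let $\av\cdot$ refer to the uniform measure on the solutions of the first $j$ constraints. Let $\nu$ be the law of the disorder tilted by $W_j^p/\E W_j^p$, under which such solutions exist. If $U$ is the indicator of the next constraint and $\E'$ averages over its row, then
\[
e^{a_{j+1}-a_j}=\nu\big(\E'(\av U/P_{\kappa,n})^p\big).
\]
On $[0,2/P_\kappa]$ we have $y^p\ge1+p(y-1)+c(y-1)^2$. Since $\E'\av U=P_{\kappa,n}$, it follows that $\nu(\E'\av U^2)-P_{\kappa,n}^2\to0$.

Write $\Gamma_\kappa(\rho)$ for the Gaussian box probability in two dimensions, with correlation $\rho$. By \eqref{eq:lind} and smoothing, $\E'\av U^2=\av{\Gamma_\kappa(R_{12})}+o(1)$, uniformly in the measure. The indicator of $[-\kappa,\kappa]$ is even, so its Hermite expansion expresses $\Gamma_\kappa(\rho)$ as a series in $\rho^2$ with nonnegative coefficients. Keeping two terms gives $\Gamma_\kappa(\rho)\ge P_\kappa^2(1+b^2\rho^2/2)$. We conclude that
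\begin{equation}\label{eq:small}
\nu(\av{R_{12}^2})\to0.
\end{equation}

Fix an integer $k>p$. By Lemma \ref{l:special}(b) we have $\alpha'b^2<1$, so Lemma \ref{l:generic} applies at density $\alpha'$ with some $\varepsilon$. Let
\[
\mathcal G:=\{Z_j>0,\ \av{R_{12}^2}\le2^{-k-1}\varepsilon^2\}.
\]
For every nonempty $B$ of even size,
\[
\av{R_B^2}=\frac1{n^2}\sum_{i,i'}\av{x_ix_{i'}}^{|B|}\le\frac1{n^2}\sum_{i,i'}\av{x_ix_{i'}}^2=\av{R_{12}^2}.
\]
By Markov's inequality and a union bound over $B$, on $\mathcal G$ at least half of the $Z_j^k$ tuples of solutions are $\varepsilon$-generic. Therefore $\E[W_j^k;\mathcal G]\le2C$, and $W_j^p\mathbf 1_{\mathcal G}$ is uniformly integrable.

By \eqref{eq:small}, $\nu(\mathcal G)\to1$, and so
\[
\E[W_j^p;\mathcal G^c]=\frac{\nu(\mathcal G^c)}{\nu(\mathcal G)}\,\E[W_j^p;\mathcal G]\to0.
\]
Thus $W_j^p$ is uniformly integrable. Finally $W^p\le\E[W_j^p\mid g_1,\dots,g_m]$, and conditional expectations of a uniformly integrable family are uniformly integrable.
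\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cont}]
By Bayes' rule, $d\bP^{*k}/d\bP=W^k/\E W^k$. Let $\alpha<\alpha_k$. For every event $\mathcal A$ and every $T>1$,
\begin{align*}
\bP^{*k}(\mathcal A)&\le\E[W^k;W>T]+\min\{T^k\bP(\mathcal A),\ T^{k-1}\bP^{*1}(\mathcal A)\},\\
\bP^{*1}(\mathcal A)&\le T^{-1}+T^{k-1}\,\E[W^k]\,\bP^{*k}(\mathcal A).
\end{align*}
The second line comes from splitting on whether $W<1/T$. The contiguity statements follow from Theorem \ref{t:main}(i).

If $\alpha>\alpha_k$, take $\mathcal A_n=\{W\ge e^{tn}\}$ with $t=\Lambda_k(\alpha)/(2k)$. Then $\bP(\mathcal A_n)\le e^{-tn}$, while $\bP^{*k}(\mathcal A_n^c)\le e^{ktn}/\E W^k=e^{-ktn+o(n)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gauss}}
We begin with two estimates which will also be used in the next subsection. For a tuple $x^1,\dots,x^k$, let $\Pi_a$ be the orthogonal projection onto the span of $x^1,\dots,x^{a-1}$, and put $q_a=|\Pi_ax^a|^2/n$. Let $u\ge0$ be bounded, even and nonincreasing on $[0,\infty)$. For a Gaussian row and any $h\in\R$,
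\begin{equation}\label{eq:chain}
\E\prod_{a=1}^ku(s(x^a)+h)\le\prod_{a=1}^k\E u(\sqrt{1-q_a}\,N).
\end{equation}
Indeed, given its predecessors, $s(x^a)$ is Gaussian with variance $1-q_a$, and $y\mapsto\E u(y+\sigma N)$ is largest at $y=0$.

Next, let $\Pi$ be an orthogonal projection of rank at most $k$, let $x$ be uniform on the cube, and let $0<\eta<1$. Then for $q\in[0,1]$,
\begin{equation}\label{eq:proj}
\bP(|\Pi x|^2\ge qn)\le(3/\eta)^k\exp\big(-nJ_\infty((1-\eta)^2q)\big).
\end{equation}
To see this, take an $\eta$-net of the unit sphere in the range of $\Pi$, with at most $(3/\eta)^k$ points. Some point $v$ of the net has $v\cdot x\ge(1-\eta)|\Pi x|$. For a fixed unit vector $v$, concavity of $t\mapsto\log\cosh\sqrt t$ gives $\E e^{\lambda\sn\,v\cdot x}\le(\cosh\lambda)^n$. Hence $\bP(v\cdot x\ge y\sn)\le e^{-nI(y)}$ for $y\in[0,1]$, and a union bound gives \eqref{eq:proj}.

Now let $\alpha<\alpha_\infty$. By Lemma \ref{l:special}(d), $\Delta_\infty((1-\eta)^2q)/\Delta_\infty(q)\to1$ uniformly on $(0,1]$ as $\eta\to0$. Also $\alpha_\infty\Delta_\infty\le J_\infty$. So there are $\eta,\vartheta\in(0,1)$ with
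\[
\alpha\Delta_\infty(q)\le\vartheta J_\infty((1-\eta)^2q)\qquad\text{for all }q\in[0,1].
\]
By \eqref{eq:proj}, the variable $T=nJ_\infty((1-\eta)^2|\Pi x|^2/n)$ satisfies $\bP(T\ge t)\le(3/\eta)^ke^{-t}$. Therefore
\[
\E_x\exp\big(m\Delta_\infty(|\Pi x|^2/n)\big)\le\E e^{\vartheta T}\le\frac{(3/\eta)^k}{1-\vartheta}\le e^{Ck},
\]
with $C$ independent of $k\ge1$ and $n$. Apply \eqref{eq:chain} to each row, with $u$ the indicator of $[-\kappa,\kappa]$, and then average over uniform $x^k,\dots,x^1$ in turn. This gives
\[
\E W^k\le\E_{x^1,\dots,x^k}\prod_{a=1}^ke^{m\Delta_\infty(q_a)}\le e^{Ck^2}\qquad\text{for all integers }k\ge1.
\]
Markov's inequality with $k=\lceil t/(2C)\rceil$ yields $\bP(W\ge e^t)\le e^{C-t^2/(4C)}$.

Conversely, a tail bound of this form makes every moment of $W$ bounded. For $\alpha>\alpha_\infty$ that contradicts Theorem \ref{t:main}(ii) and (iii).\qed

\subsection{Proof of Lemma \ref{l:robust}}
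Write $\Lambda=\Lambda_\infty(\alpha)$ and $t=\Lambda+5\tau$. The probability $\bP(\kappa<|\sigma N|\le\kappa+\varepsilon)$ tends to $0$ with $\varepsilon$, uniformly in $\sigma$. So we can choose $u=u_\varepsilon$ such that
\begin{equation}\label{eq:D}
D(q):=\alpha\log\frac{\E u(\sqrt{1-q}\,N)}{P_\kappa}\le\alpha\Delta_\infty(q)+\tau\qquad\text{for all }q\in[0,1].
\end{equation}
Let $\ell$ be the Lipschitz constant of $\log u$. For $h\in\R^m$ define
\[
W(h):=\frac1{\E Z}\sum_x\prod_{j\le m}u(s_j(x)+h_j).
\]
We first bound $W(h)$ simultaneously over a large ball of shifts. We then show that a sparse change of $G$ acts like a small set of shifts.

Fix an integer $k$. The function $D$ is continuous. Splitting $[0,1]$ into short intervals and using \eqref{eq:proj} with small $\eta$, we obtain
\[
\E_x\exp\big(nD(|\Pi x|^2/n)\big)\le\exp\Big(n\max_q\{D(q)-J_\infty(q)\}+o(n)\Big)\le e^{n(\Lambda+\tau)+o(n)},
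\]
uniformly over projections $\Pi$ of rank at most $k$. By \eqref{eq:lind}, and because $u\ge\varepsilon$, inequality \eqref{eq:chain} holds for a Rademacher row up to a factor $1+O(1/n)$. This factor is uniform in the tuple and in the shift. Averaging over $x^k,\dots,x^1$ in turn gives
\begin{equation}\label{eq:shift}
\sup_{h\in\R^m}\E W(h)^k\le e^{kn(\Lambda+\tau)+o(n)}.
\end{equation}

Choose $C_0\ge1$ such that $\|G\|_{\rm op}+\kappa\sqrt m\le C_0\sn$ with probability tending to $1$. Let $\mathcal K\subset\R^m$ be the centered ball of radius $C_0\sn$. Choose $\eta\in(0,1)$ with $2\ell\eta\sqrt\alpha\le\tau$. Then moving $h$ by at most $2\eta\sn$ changes each summand of $W(h)$ by a factor of at most $e^{\tau n}$.

The ball $\mathcal K$ has an $\eta\sn$-net with at most $(3C_0/\eta)^m$ points. Take $k$ with $k\tau>\alpha\log(3C_0/\eta)$. By \eqref{eq:shift} and Markov's inequality, with probability tending to $1$ we have $W(h)\le e^{n(\Lambda+2\tau)}$ on the whole net, and hence
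\begin{equation}\label{eq:sup}
\sup_{h\in\mathcal K}W(h)\le e^{n(\Lambda+3\tau)}.
\end{equation}

Assume \eqref{eq:sup} and the bound on $\|G\|_{\rm op}$. Let $G'=G+M$ differ from $G$ in at most $\delta n^2$ entries, so that $\|M\|_F^2\le4\delta n^2$. Let $\mathcal V\subseteq\R^m$ be spanned by the left singular vectors of $M$ whose singular values exceed $\eta\sn$. Then $\dim\mathcal V\le4\delta n/\eta^2$. If $\delta$ is small, $\mathcal K\cap\mathcal V$ has an $\eta\sn$-net $\mathcal N$ with
\[
|\mathcal N|\le(3C_0/\eta)^{4\delta n/\eta^2}<e^{\tau n}.
\]

Let $x\in S(G')$ and $y=Mx/\sn$. Then $|y|\le\kappa\sqrt m+\|G\|_{\rm op}$, so $y\in\mathcal K$. Also $y$ is within $\eta\sn$ of its projection on $\mathcal V$. So some $h\in\mathcal N$ has $|y-h|\le2\eta\sn$. Since $x\in S(G')$, we have $\prod_ju(s_j(x)+y_j)=1$, and therefore $\prod_ju(s_j(x)+h_j)\ge e^{-\tau n}$. Summing over $x\in S(G')$,
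\[
\frac{Z(G')}{\E Z}\le e^{\tau n}\sum_{h\in\mathcal N}W(h)<e^{n(\Lambda+5\tau)}=e^{tn}.
\]
This holds for all such $G'$ at once.\qed

\subsection{Proof of Theorem \ref{t:tail} and Theorem \ref{t:adv}}
If two sets $\mathcal A,\mathcal B\subseteq\{\pm1\}^{m\times n}$ are at Hamming distance at least $d$, then
\begin{equation}\label{eq:conc}
\bP(\mathcal A)\,\bP(\mathcal B)\le e^{-d^2/(mn)}.
\end{equation}
This follows by applying the bounded differences inequality \cite{McD} to both tails of the distance from $\mathcal A$. Put $\mathcal B_t=\{W\ge e^{tn}\}$.

\begin{proof}[Proof of Theorem \ref{t:tail}]
Let $t<\Lambda_\infty(\alpha)$ be any real number. By Lemma \ref{l:special}(c), there is $p>1$ with $\Lambda_p(\alpha)>pt$. Since $W\le P_{\kappa,n}^{-m}$, we have $\E W^p\le e^{ptn}+P_{\kappa,n}^{-mp}\,\bP(\mathcal B_t)$. Lemma \ref{l:exp} now gives
\begin{equation}\label{eq:lower}
\bP(\mathcal B_t)\ge e^{-Cn}\qquad\text{for large }n.
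\end{equation}
For $t>0$, Markov's inequality gives $\bP(\mathcal B_t)\le e^{-tn}$.

Now let $t>\Lambda_\infty(\alpha)$, and let $\mathcal A$ be the event in Lemma \ref{l:robust}. It is at distance at least $\delta n^2$ from $\mathcal B_t$, and has probability at least $1/2$ for large $n$. So \eqref{eq:conc} gives $\bP(\mathcal B_t)\le2e^{-\delta^2n^2/\alpha}$. A matrix whose rows are all equal has $W=P_{\kappa,n}^{1-m}$. If $t<-\alpha\log P_\kappa$, it belongs to $\mathcal B_t$ for large $n$, and hence $\bP(\mathcal B_t)\ge2^{-mn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adv}]
When $d=o(n^2)$, the upper bound is Lemma \ref{l:robust}. For the lower bound, let $t<\Lambda_\infty(\alpha)$ and let $\mathcal A$ be the set of matrices at distance more than $d$ from $\mathcal B_t$. By \eqref{eq:conc} and \eqref{eq:lower}, $\bP(\mathcal A)\le\exp(Cn-d^2/(mn))$. This tends to $0$ when $d/n^{3/2}\to\infty$.

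Finally let $d=o(n^{3/2})$ and $t>0$. Choose $u$ as in \eqref{eq:D} with $\tau=t/2$. One flip changes one $s_j(x)$ by $2/\sn$, so $Z^{[d]}/\E Z\le e^{2\ell d/\sn}\,W(0)=e^{o(n)}W(0)$. Since $\E W(0)=e^{nD(0)+o(n)}\le e^{tn/2+o(n)}$, Markov's inequality completes the proof.
\end{proof}

\subsection{Properties of the special functions}\label{ss:special}
\begin{proof}[Proof of Lemma \ref{l:special}]
(a) If $(B_q)$ is a standard Brownian motion, then $f_q(B_q)=\bP(|B_1|\le\kappa\mid B_q)$ is a bounded continuous martingale. It is nonconstant for each $q>0$. This gives the claims about $\Delta_p$. Those about $\Delta_\infty$ follow from $f_q(0)=P_{\kappa/\sqrt{1-q}}$. The series
\[
J_\infty(q)=\sum_{i\ge1}\frac{q^i}{2i(2i-1)}
\]
shows that $J_\infty$ is continuous, increasing and convex, with $q/2\le J_\infty(q)\le q\log2$.

Gaussian integration by parts gives $\psi_p'=c_p\theta$, where
\[
\theta(r):=\frac{\E[\cosh^p(\sqrt r\,N)\tanh^2(\sqrt r\,N)]}{\E\cosh^p(\sqrt r\,N)}.
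\]
The density on $[0,\infty)$ proportional to $\cosh^p(y)e^{-y^2/(2r)}$ increases with $r$ in the likelihood ratio order, and its mass escapes to infinity as $r\to\infty$. So $\theta$ increases continuously from $0$ to $1$. The function $J_p$ is convex, nondecreasing and lower semicontinuous, and $J_p(0)=0$. Since $\E\cosh^p(\sqrt r\,N)\sim2^{1-p}e^{p^2r/2}$ as $r\to\infty$, we have $J_p(1)=(p-1)\log2$. Hence $J_p$ is finite and continuous on $[0,1]$.

(b) We have $\Delta_p(1)=-(p-1)\log P_\kappa$, so the ratio $J_p/\Delta_p$ equals $\alpha_c$ at $q=1$. As $r\to0$ we have $\theta(r)=r+O(r^2)$, which gives $J_p(q)\sim c_pq^2/2$ as $q\to0$. Taylor expansion gives
\[
\frac{f_q(\sqrt q\,N)}{P_\kappa}=1+\frac{bq}2(1-N^2)+O\big(q^2(1+N^4)\big).
\]
The left side is bounded and has mean $1$, so $\Delta_p(q)\sim c_pb^2q^2/2$. Thus $J_p/\Delta_p\to b^{-2}$ as $q\to0$.

For $p=2$ we have $\psi_2(r)=\log\cosh r$, $J_2=I$ and $\Delta_2(q)=\log(\Gamma_\kappa(q)/P_\kappa^2)$. Lemma 3.4 of \cite{ALS} states that, for $\alpha<\alpha_c$, the function $\alpha\log\Gamma_\kappa(q)-I(q)$ on $[-1,1]$ is maximized at $q=0$. Hence $\alpha_2\ge\alpha_c$. This is the only result of \cite{ALS} used in our proofs, and it is needed only for the equality $\alpha_p=\alpha_c$ when $p\le2$.

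(c) The function $f_q$ is largest at $0$, and $L^p$ norms converge to the essential supremum. So $\Delta_p/p\to\Delta_\infty$ pointwise.

For $J_p$ we use $\log\cosh y=\max_{|a|\le1}\{ay-I(a)\}$. It gives $\psi_p(r)\ge(p^2a^2-p)r/2-pI(a)$ for each $a$. Choosing $a^2=q+(1-q)/p$ yields
\[
J_p(q)\le pJ_\infty\big(q+(1-q)/p\big).
\]
In the other direction, for each $\lambda>0$ Laplace's method gives
\[
\lim_{p\to\infty}\frac{\psi_p(\lambda/p)}p=\max_y\Big\{\log\cosh y-\frac{y^2}{2\lambda}\Big\}=\max_{0\le q'\le1}\Big\{\frac{\lambda q'}2-J_\infty(q')\Big\}.
\]
Take $r=\lambda/p$ in the definition of $J_p$. Since $J_\infty$ is continuous, convex and increasing, Legendre duality gives
\[
\liminf_{p\to\infty}\frac{J_p(q)}p\ge\sup_{\lambda>0}\ \min_{0\le q'\le1}\Big\{\frac{\lambda(q-q')}2+J_\infty(q')\Big\}=J_\infty(q).
\]
Thus $\Delta_p/p$ and $J_p/p$ are monotone functions which converge pointwise to continuous limits on $[0,1]$. The convergence is therefore uniform, and (c) follows.

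(d) With $t=\kappa/\sqrt{1-q}$,
\[
\Delta_\infty'(q)=\frac{t^3\varphi(t)}{\kappa^2P_t}.
\]
This is positive and bounded on $[0,1)$, and equals $b/2$ at $q=0$. So $\Delta_\infty$ is Lipschitz and $\Delta_\infty(q)\ge cq$. Since $J_\infty(q)\ge q/2$, we obtain $\alpha_\infty>0$. Letting $q\to0$ gives $\alpha_\infty\le1/b$.

The function $t^3\varphi(t)/P_t$ decreases for $t\ge\sqrt3$. So for $\kappa\ge\sqrt3$ we have $\Delta_\infty(q)\le bq/2\le bJ_\infty(q)$, and $\alpha_\infty=1/b$.

Finally, for every $\kappa>0$,
\[
\alpha_c\Delta_\infty(q)-J_\infty(q)\ge(1-q)\log2+\alpha_c\log P_{\kappa/\sqrt{1-q}}.
\]
As $q\to1$ the last term is $O(e^{-\kappa^2/(2(1-q))})$. The right side is therefore positive for $q<1$ close to $1$, and $\alpha_\infty<\alpha_c$.
\end{proof}

\end{document}
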